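\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Hubs and the Sample Size Needed to Learn a Multivariate Gaussian Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
We consider a Gaussian network with $p$ nodes, a $K$-dimensional vector at each node and at most $q$ edges, with no bound on the degrees. The covariance matrix is well conditioned, and the precision block of every edge has Frobenius norm at least $\theta$, where $\theta$ is below a small constant. We show that for $q\le\min(p,K/\theta^2)$, the minimax sample size for recovering the graph is of exact order $(K\sqrt{\log p}+\log p)/\theta^2+K\sqrt q/\theta$. The second term is the cost of deciding whether two hubs are adjacent, and it never dominates in a univariate network. For all larger $q$ we determine the sample size up to a factor $\log p$. It passes through five regimes as $q$ grows.

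\section{Introduction}

The number of observations needed to learn a Gaussian graphical model is usually expressed through the maximum degree $\Delta$ and the strength $\theta$ of the weakest edge. For univariate nodes, Wang et al.\ \cite{WWR} showed that order $\theta^{-2}\log p$ observations are necessary. Misra et al.\ \cite{MVL} showed that order $\Delta\theta^{-2}\log p$ suffice without eigenvalue conditions, when strength is measured by partial correlation. For nodes of dimension $K$, the guarantee of Kolar et al.\ \cite{KLX} needs order $(\Delta^2+\theta^{-2})K^2\log(pK)$ observations under an irrepresentability condition. Tugnait \cite{Tugnait} studied non-convex penalties in the same setting. A degree bound is a poor description of a network with hubs, and Peng et al.\ \cite{Peng} worked with the total number of edges $q$ instead. Du \& Ghosal \cite{DG} carried that approach over to multivariate nodes. Their selection theorem for the estimator \texttt{mconcord} asks that the number $K^2q$ of edge parameters be $o(\sqrt{n/\log n})$, and its conditions on the signal and the penalty require $n\gg K^4q^2\theta^{-2}\log n$.

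In this article, we find how far such conditions can be weakened by any method. For $q\le\min(p,K/\theta^2)$ and $n$ large enough to detect an isolated edge, the number of edge parameters can be of order $\theta^2n^2$, and no larger. The obstacle is a pair of hubs with many common neighbors. Deciding whether they are adjacent takes order $K\sqrt q/\theta$ observations, even when the rest of the graph is known. This can be far more than an isolated edge requires, and far fewer than the $Kq$ needed to regress a hub on its neighbors. In denser networks a second obstacle appears, namely an edge inside a large clique. We show that these two obstacles and the isolated edge determine the sample size for every $q$, up to a factor $\log p$. We are not aware of an earlier lower bound for multivariate networks in terms of $q$.

Several ingredients have antecedents. The rate $K/\theta^2$ for a single pair of vectors is due to Ramdas et al.\ \cite{Ramdas}, and estimating a squared norm by an inner product of independent estimates follows Chen \& Qin \cite{ChenQin}. Our neighborhood search resembles that of Misra et al.\ \cite{MVL}. Tandon \& Ravikumar \cite{TR} proposed learning the edges of a hub from their other endpoints in Ising models. The hub lower bound is a matrix relative of the lower bound for quadratic functionals in dense regression; see Verzelen \& Gassiat \cite{VG}. The clique lower bound is related to dense regression with unknown design covariance, studied by Kong \& Valiant \cite{KV} and Lu \cite{Lu}. It uses moment matching, as in Cai \& Low \cite{CaiLow}, with priors chosen to make the likelihood ratio explicit, a strategy used for quantum states by Fanizza et al.\ \cite{FOW}.

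Section~\ref{sec:method} describes the estimator and Section~\ref{sec:results} states the bounds. The theorems are proved in Section~\ref{sec:proofs}. The appendices contain the proofs of the lemmas and the standard facts that we quote.

\section{Method description}
\label{sec:method}

\subsection{Model and estimation procedure}

Let $Y=(Y_1^T,\ldots,Y_p^T)^T\sim \mathrm N(0,\Sigma)$, where $Y_i\in\mathbb R^K$ and $p\ge3$, and let $\Omega=\Sigma^{-1}$ have blocks $\Omega_{ij}$. Nodes $i\ne j$ are adjacent if $\Omega_{ij}\neq0$, and $N(i)$ is the set of neighbors of $i$. We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For a set of nodes $U$, put $\Omega^U=(\Sigma_{UU})^{-1}$. The Schur complement formula gives
\begin{equation}\label{local}
\Omega^U_{ij}=\Omega_{ij}\quad\text{for all } j\in U,\qquad\text{whenever }\{i\}\cup N(i)\subset U.
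\end{equation}

The i.i.d.\ observations are divided into batches. In describing the estimator, $n$ is the size of one batch and $\bm Y_U$ is its $n\times K|U|$ data matrix on $U$. Let $\{i\}$, $A$ and $S$ be disjoint sets with union $U$. Compute $n(\bm Y_U^T\bm Y_U)^{-1}$ on two batches, call the results $\hat\Omega$ and $\hat\Omega'$, and set
$$T(i,A,S)=\langle\hat\Omega_{iA},\hat\Omega'_{iA}\rangle .$$
This statistic measures the dependence between $Y_i$ and $Y_A$ given $Y_S$.

For two hubs we cannot condition on a whole neighborhood, as its dimension may exceed $n$. Let $H$ be a set of nodes containing $i\ne j$, and put $N_j=N(j)\setminus H$. The block $(H,j)$ of the identity $\Sigma\Omega=I$ yields
\begin{equation}\label{identity}
\Omega_{ij}=\Omega^H_{ij}-FV,\qquad F=(\Omega^H\Sigma_{HN_j})_{i,\cdot},\quad V=\Omega_{N_j,j}.
\end{equation}
We estimate the three matrices on the right from three separate batches. Write $\check\Omega^U=(n-K|U|-1)(\bm Y_U^T\bm Y_U)^{-1}$. Let $\hat F$ be the $i$th block row of $(\bm Y_H^T\bm Y_H)^{-1}\bm Y_H^T\bm Y_{N_j}$, and let $\hat V$ have blocks $\check\Omega^{\{l\}\cup N(l)}_{lj}$, $l\in N_j$. Define
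\begin{equation}\label{hubest}
\tilde\Omega_{ij}=\check\Omega^H_{ij}-\hat F\hat V .
\end{equation}

\subsection{Algorithm}

The inputs are a degree cutoff $b$, a threshold $\tau$ and the signal level $\theta$. Each step uses fresh batches, ten in all.

\begin{description}
\item \textit{Step 1:} For each node $i$, say that a set $S\not\ni i$ with $|S|\le b$ passes if $T(i,A,S)\le|A|\tau$ for every $A$ disjoint from $S\cup\{i\}$ with $1\le|A|\le b$. Let $S_i$ be a passing set of smallest size, or the empty set if none passes.

\item \textit{Step 2:} Let $H$ consist of the nodes $i$ with $T(i,\{j\},S_i)>\tau$ for some $j\notin S_i\cup\{i\}$. Join every $i\notin H$ to the nodes of $S_i$.

\item \textit{Step 3:} Label each pair $i,j\in H$ so that $|N_j|\le|N_i|$, using the edges found so far. Compute two independent copies of \eqref{hubest}, and join $i$ and $j$ if their inner product exceeds $\theta^2/2$.
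\end{description}

Step 1 is an exhaustive search, and we make no claim of computational efficiency.

\section{Sample Size Bounds}
\label{sec:results}

Fix $\Lambda>1$. All positive constants $c,C,\theta_0,\ldots$ depend only on $\Lambda$, and $c,C$ may change from line to line. We consider the class of models satisfying the following conditions.
\begin{itemize}
\item[(C1)] The eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$.
\item[(C2)] The graph has at most $q$ edges, where $q\geq1$.
\item[(C3)] Every edge has $\|\Omega_{ij}\|_F\ge\theta$.
\end{itemize}
No irrepresentability condition is imposed. Let $n^*$ be the smallest total sample size at which some estimator returns the true graph with probability at least $0.9$ throughout the class. Put
$$L=\log p,\qquad d=\min(q,\,p,\,K/\theta^2),\qquad s=\min(\sqrt q,\,d).$$
Since $\sum_j\|\Omega_{ij}\|_F^2\le\Lambda^2K$, every degree is at most $\Lambda^2d$. Define
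$$\Psi_1=\frac{K\sqrt L+L}{\theta^2},\qquad \Psi_2=\frac{K\sqrt d}{\theta},\qquad \Psi_3=Ks,\qquad\Psi=\Psi_1+\Psi_2+\Psi_3 .$$

The next result shows that \eqref{hubest} remains accurate when the neighborhood of a hub has dimension much larger than $n$.

\begin{proposition}\label{prop}
Assume (C1). Suppose that $n\ge\max(20,2K|H|)$ and that $n\ge2K(|N(l)|+1)$ for all $l\in N_j$. Then $\tilde\Omega_{ij}$ is unbiased for $\Omega_{ij}$, and for every $K\times K$ matrix $A$,
$$\Var\langle A,\tilde\Omega_{ij}\rangle\le C\Big(\frac1n+\frac{K|N_j|}{n^2}\Big)\|A\|_F^2 .$$
\end{proposition}

\begin{theorem}\label{lower}
There are $c>0$ and $\theta_0\in(0,1)$ such that $n^*\ge c\Psi$ for all $p,K,q$ and $0<\theta\le\theta_0$.
\end{theorem}

\begin{theorem}\label{upper}
Let $0<\theta\le1$.
\begin{enumerate}
\item[(i)] If $q\le\min(p,K/\theta^2)$, then $n^*\le C(\Psi_1+\Psi_2)$.
\item[(ii)] For all $p,K,q$, we have $n^*\le C\Psi\log p$.
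\end{enumerate}
\end{theorem}

For $\theta\le\theta_0$ and $q\le\min(p,K/\theta^2)$, the two theorems give
$$n^*\asymp\frac{K\sqrt{\log p}+\log p}{\theta^2}+\frac{K\sqrt q}{\theta}.$$
For larger $q$ a factor $\log p$ remains between the bounds. When $p\ge K/\theta^2$, the dependence on $q$ is as follows, up to logarithmic factors in $p$.

\begin{center}
\begin{tabular}{lll}\hline\hline
Number of edges & Sample size $n^*$ & Hardest edge\\\hline
$q\le\theta^{-2}$ & $K/\theta^2$ & isolated\\
$\theta^{-2}\le q\le K\theta^{-2}$ & $K\sqrt q/\theta$ & between hubs\\
$K\theta^{-2}\le q\le K\theta^{-4}$ & $K^{3/2}/\theta^2$ & between hubs\\
$K\theta^{-4}\le q\le K^2\theta^{-4}$ & $K\sqrt q$ & inside a clique\\
$q\ge K^2\theta^{-4}$ & $K^2/\theta^2$ & inside a clique\\\hline
\end{tabular}
\end{center}

For $K=1$ all five rows reduce to $\theta^{-2}$. The quantity $K^2/\theta^2$, which is the cost of estimating one block to accuracy $\theta$, is needed only in the last row. The upper bounds extend to unequal node dimensions, with $K$ the largest one, by appending independent standard normal coordinates.

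Our comparison with Du \& Ghosal \cite{DG} concerns their conditions as stated, and we use none of their results. Their loss omits the off-diagonal entries of $\Omega_{ii}$, so its residuals are in general correlated with the regressors, contrary to the proof of their Lemma 1(iii). Theorem~\ref{upper} allows arbitrary dependence within nodes, subject to (C1).

\section{Proof of the theorems}
\label{sec:proofs}

We first state four lemmas, which are proved in Appendix A. Facts (B1)--(B6) are listed in Appendix B. Put $\theta_1=\theta/\Lambda^4$, $\tau=\theta_1^2/32$, $\eta=(1-1/\Lambda)/100$ and $\theta_0=\eta^2/2$. Note that (C1) holds whenever $\|\Omega-I\|\le50\eta$ or $\|\Sigma-I\|\le50\eta$.

\begin{lemma}\label{cross}
Assume (C1). There is $C_1\ge2$ with the following property. Let $1\le a=|A|\le b$, $|S|\le b$ and $n\ge C_1\{b(K+L)+\Psi_1\}$. Put $x=\|\Omega^U_{iA}\|_F$, where $U=\{i\}\cup A\cup S$. With probability at least $1-p^{-10a}$, we have $T(i,A,S)\le a\tau$ if $x=0$, and $T(i,A,S)>a\tau$ if $x^2\ge a\theta_1^2$.
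\end{lemma}

\begin{lemma}\label{witness}
Assume (C1) and (C3). If $i\notin S$ and $N(i)\not\subset S$, then $\|\Omega^{\{i,j\}\cup S}_{ij}\|_F\ge\theta_1$ for some $j\in N(i)\setminus S$.
\end{lemma}

\begin{lemma}\label{orth}
Assume (C1). For nodes $l$, let $f_l$ be functions of one batch $\bm Y$ that are square integrable together with their weak gradients. Suppose that $\E(f_l\mid\bm Y_{-l})=0$, where $\bm Y_{-l}$ is the data at all nodes other than $l$. Then
$$\E\Big(\sum_lf_l\Big)^2\le\Lambda^3\sum_l\E\|\nabla f_l\|_F^2 .$$
\end{lemma}

\begin{lemma}\label{pad}
Let $K\ge2$, $k=\lfloor K/2\rfloor$ and $1\le D\le\eta^2K/\theta^2$. On the nodes $1,\ldots,D+2$, let $\mathcal G$ be either the complete bipartite graph between $\{1,2\}$ and the other nodes, or the complete graph with the edge $\{1,2\}$ removed. There is a model with $K-k$ coordinates per node that has graph $\mathcal G$ and satisfies (C1) and (C3).
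\end{lemma}

\begin{proof}[Proof of Theorem~\ref{lower}]
It suffices to prove $n^*\ge c\Psi_r$ for $r=1,2,3$. Each time we construct two priors. The first gives mass at least $0.9$ to members of the class with a certain graph, and the second gives mass at least $0.9$ to members with other graphs. Suppose that the two mixture laws of $n$ observations are within total variation distance $1/2$. Then every estimator errs with probability at least $(0.5-0.2)/2>0.1$ at some member, so $n^*>n$.

\medskip\noindent\textit{Part 1: an isolated edge.}
The first prior is the point $\Sigma=I$. For the second, choose one of $P=\lfloor p/2\rfloor$ disjoint pairs $\{i,j\}$ uniformly, and change $\Sigma_{ij}$ to $\sqrt x\,O$, where $x=\theta^2/K$ and $O$ is a Haar orthogonal matrix. Then $\|\Omega_{ij}\|_F=\theta/(1-x)$, and the model is in the class.

The densities of $\mathrm N(0,I+A)$ and $\mathrm N(0,I+A')$ relative to $\mathrm N(0,I)$ have inner product $\det(I-AA')^{-1/2}$. The chi-square divergence between the mixtures is therefore $\{\E\det(I-xO)^{-n}-1\}/P$. By (B4) and the bound $\det(I-xO)\ge(1-x)^K$,
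$$\E\det(I-xO)^{-n}\le\exp\{2\min(n^2\theta^4/K^2,\ n\theta^2)\}.$$
If $n\le c\Psi_1$, the right side is at most $1+P$. The divergence is then at most $1$, and the distance is at most $1/2$.

\medskip
We have $\Psi_2\le\Psi_1\min(K,d)^{1/2}$ and $\Psi_3\le\Psi_1\min(K,s)$. So in Part 2 we may assume that $K$ and $d$ exceed any given constant, and in Part 3 that $K$ and $s$ do. Take $D=\lfloor\eta^2d\rfloor$ and the bipartite graph $\mathcal G$ in Part 2. Take $D=\lfloor\eta^2s\rfloor$ and the other graph of Lemma~\ref{pad} in Part 3. In both cases $D+2\le p$, and $\mathcal G$ has fewer than $q$ edges.

On $K-k$ coordinates of each of the first $D+2$ nodes we place the model of Lemma~\ref{pad}, independently of everything else. This makes every edge of $\mathcal G$ satisfy (C3). The other $k$ coordinates of each of these nodes are called active. The active coordinates of nodes $3,\ldots,D+2$ form a vector $z\in\mathbb R^M$, where $M=Dk$. Coordinates not otherwise specified are independent standard normals.

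\medskip\noindent\textit{Part 2: an edge between hubs.}
Let $B$ be an $M\times k$ matrix with independent $\mathrm N(0,1/M)$ entries, and let $O$ be an independent Haar orthogonal $k\times k$ matrix. Given $(B,O)$, the active parts $x_1,x_2$ of nodes $1,2$ and a noise vector $e$ are independent standard normal vectors, and
$$z=B(\eta x_1+tOx_2)+e .$$
The first prior has $t=0$, and the second has $t=2\theta/(\eta\sqrt k)\le\eta$. With $Q=(\eta B,\ tBO)$, the precision matrix of $(x_1,x_2,z)$ is
$$\begin{pmatrix}I+Q^TQ&-Q^T\\-Q&I\end{pmatrix}.$$
It has no edges among nodes $3,\ldots,D+2$, and its $(1,2)$ block is $\eta tB^TBO$. For large $M$, with probability at least $0.9$ we have $\|B\|\le3$ and $\|B\|_F^2\ge k/2$. Then (C1) holds, and under the second prior
$$\|\Omega_{12}\|_F\ge\eta t\|B\|_F^2/\sqrt k\ge\theta .$$
On this event the two graphs are $\mathcal G$ and $\mathcal G$ with $\{1,2\}$ added.

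Let $n=\lfloor\epsilon k\sqrt D/\theta\rfloor$ for a small constant $\epsilon$. As $d$ is large, we may assume $n\ge2k$. The data are $\bm X=(\bm X_1,\bm X_2)$ and $\bm Z$. Put $u=3\eta\sqrt n$ and $w=3t\sqrt n$, and consider
$$B_1=uB+E_1,\qquad B_2=wBO+E_2,$$
where $E_1,E_2$ are independent standard Gaussian matrices. The matrix $\bm X$ is independent of $(B,O)$, and $\|\bm X\|\le3\sqrt n$ except with probability $2e^{-n/2}$. On that event we can generate $\bm Z^T$ by adding independent $\mathrm N(0,I-\bm X\bm X^T/(9n))$ rows to
$$(B_1\bm X_1^T+B_2\bm X_2^T)/(3\sqrt n).$$
This rule does not depend on $t$. It is therefore enough to show that the two laws of $(B_1,B_2)$ are within distance $1/4$.

The law of $B_1$ is the same under both priors. Under the first, $B_2$ is standard Gaussian and independent of $B_1$. Under the second, given $B_1$ and $O$, the matrix $B_2$ has independent normal entries with variance $1+w^2/(M+u^2)$ and mean matrix $w\mu O$, where $\mu=uB_1/(M+u^2)$. Replacing this variance by $1$ changes the law by a Kullback--Leibler divergence of at most
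$$\frac{Mk}{4}\cdot\frac{w^4}{M^2}\le C\frac{n^2\theta^4}{k^2D}\le C\epsilon^2 .$$
The entries of $\mu$ are i.i.d.\ centered normal with variance at most $u^2/M^2$. Hence $\|\mu\|\le3u/\sqrt M$ except with probability $2e^{-M/2}$. Fix such a $B_1$. After the replacement, the chi-square divergence of the law of $B_2$ from the standard Gaussian law satisfies, by (B4),
$$1+\chi^2=\E\exp\{w^2\tr(\mu^T\mu O)\}\le\exp(Cw^4\|\mu\|^4)\le\exp\{C(u^2w^2/M)^2\}\le\exp(C\epsilon^4).$$
The last step uses $u^2w^2/M=324n^2\theta^2/(k^2D)$. For small $\epsilon$ and large $M$, Pinsker's inequality and the triangle inequality give distance at most $1/4$. Thus $n^*\ge c\Psi_2$.

\medskip\noindent\textit{Part 3: an edge inside a clique.}
Let $\alpha$ be a small constant chosen below, and take $M$ large in terms of $\alpha$. Put
$$n=\lfloor\alpha M\rfloor,\quad \ell=\Big\lfloor\frac{\log M}{8\log(4e/\eta)}\Big\rfloor,\quad h=\lceil\alpha k/\ell\rceil,\quad\delta=\eta^2\Big(\frac{\eta}{4e}\Big)^\ell .$$
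Then $h\le k$, $h\ell\le n$ and $\delta\ge\eta^2M^{-1/8}$. Also $\theta^2\le\min(1,K/s)\le K/\sqrt M$, so $2\delta\sqrt h\ge\theta$ for large $M$.

Let $\lambda_r=\eta(1+r/\ell)$ for $1\le r\le\ell$, and let $\pi(y)=\prod_r(y+\lambda_r)$. Expand
$$1-\frac{(y-1)^\ell}{\pi(y)}=\sum_{r=1}^\ell\frac{\rho_r}{y+\lambda_r}.$$
Since $|\pi'(-\lambda_r)|=(\eta/\ell)^{\ell-1}(r-1)!(\ell-r)!$, the residues satisfy
$$\sum_r|\rho_r|\le2^\ell\frac{(2\ell/\eta)^{\ell-1}}{(\ell-1)!}\le(4e/\eta)^\ell .$$
Set $a_r=(\delta|\rho_r|)^{1/2}$ and $a_r'=\mathrm{sign}(\rho_r)a_r$. The vectors $a,a'$ have length at most $\eta$, and
\begin{equation}\label{match}
\sum_r\frac{a_ra_r'}{y+\lambda_r}=\delta\Big\{1-\frac{(y-1)^\ell}{\pi(y)}\Big\}.
\end{equation}
Define
$$J_0=\begin{pmatrix}1&0&a^T\\0&1&a'^T\\a&a'&\mathrm{diag}(\lambda)\end{pmatrix},\qquad
J_1=\begin{pmatrix}1&-2\delta&a^T\\-2\delta&1&-a'^T\\a&-a'&\mathrm{diag}(\lambda)\end{pmatrix}.$$
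Both are positive definite, because the Schur complement of $\mathrm{diag}(\lambda)$ is at least $(1-2\delta-2\eta)I$.

Let $x_1,x_2$ consist of $h$ active coordinates of nodes $1,2$. For $W=(W_1,\ldots,W_h)$ with $W_g\in\mathbb R^{M\times\ell}$, and for $\nu\in\{0,1\}$, let $\Omega_\nu(W)$ be the positive definite matrix of the quadratic form
$$\|z\|^2+\sum_{g=1}^hv_g^TJ_\nu v_g,\qquad v_g=(x_{1g},\,x_{2g},\,z^TW_g)^T .$$
Its $(1,2)$ block is $0$ for $\nu=0$ and $-2\delta I_h$ for $\nu=1$. If $\|W\|\le3$, then $\|\Omega_\nu(W)-I\|\le50\eta$. The model is then in the class, with graph $\mathcal G$ for $\nu=0$, and $\mathcal G$ with $\{1,2\}$ added for $\nu=1$.

We specify prior $\nu$ through the joint density of $W$ and the observations $y_1,\ldots,y_n$ of $(x_1,x_2,z)$. It is proportional to the integrable function
\begin{equation}\label{joint}
\exp\Big\{-\frac M2\|W\|_F^2-\frac12\sum_{i=1}^ny_i^T\Omega_\nu(W)y_i\Big\}.
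\end{equation}
Given $W$, the observations are i.i.d.\ $\mathrm N(0,\Omega_\nu(W)^{-1})$, as required. Given $\bm Z$ alone, the pair $(W,\bm X)$ is centered Gaussian. Since $J_\nu$ is positive definite, the covariance of $W$ in this conditional law is at most $I/M$. By (B2) and (B3), $\|W\|\le3$ except with probability $2e^{-M/2}$.

Put $G=\bm Z\bm Z^T/M$, and let $\bm X_{1g},\bm X_{2g}$ be the $g$th columns of $\bm X_1,\bm X_2$. Integrating \eqref{joint} over the $r$th column of $W_g$ produces a constant multiple of
$$\det(I+\lambda_rG)^{-1/2}\exp\{\tfrac12\xi^T(G^{-1}+\lambda_rI)^{-1}\xi\},\qquad\xi=a_r\bm X_{1g}+(-1)^\nu a_r'\bm X_{2g}.$$
Apart from normalization, the two mixture densities thus differ only in the terms bilinear in $\bm X_1$ and $\bm X_2$. Let $R=(G^{-1}-I)^\ell\pi(G^{-1})^{-1}$. By \eqref{match}, these terms sum to $\delta\,\tr\{\bm X_1^T(I-R)\bm X_2\}$ for $\nu=0$. For $\nu=1$, including the entry $-2\delta$ of $J_1$, they sum to $\delta\,\tr\{\bm X_1^T(I+R)\bm X_2\}$. The log-likelihood ratio is therefore
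\begin{equation}\label{llr}
\text{constant}+2\delta\,\tr(\bm X_1^TR\bm X_2).
\end{equation}
Moreover $\|R\|\le\|G-I\|^\ell$, since $\pi(y)\ge y^\ell$ for $y>0$.

Given $W$ with $\|W\|\le3$, the covariance of $(x_1,x_2,z)$ has norm at most $2$. Also $z$ is standard normal on a subspace of dimension $M-n$ orthogonal to the columns of $W$. Apply (B2) on this subspace and on its complement, and apply Markov's inequality to $\|\bm X\|_F^2$, whose conditional mean is at most $4nh\le4\alpha^2M^2$. For an absolute constant $C_0$, the event
$$\mathcal E=\{\|G-I\|\le C_0\sqrt\alpha,\ \|\bm X\|_F^2\le M^2\}$$
then has probability at least $0.99$ under both mixtures.

As $\ell\ge c\log M$, we can choose the constant $\alpha$ so that $(C_0\sqrt\alpha)^\ell\le M^{-3}$. On $\mathcal E$, the variable term in \eqref{llr} is then at most $1/M$ in absolute value. The two laws conditioned on $\mathcal E$ have density ratio between $e^{-2/M}$ and $e^{2/M}$. Hence the mixtures are within distance $0.02+2/M$, and $n^*>\lfloor\alpha M\rfloor\ge c\Psi_3$.
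\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Suppose that the batches in Steps 1 and 2 satisfy the size condition of Lemma~\ref{cross}. Consider a node $i$ with $|N(i)|\le b$.

For $S=N(i)$, equation \eqref{local} gives $x=0$ for every $A$, and there are at most $p^a$ sets $A$ of size $a$. For $S\ne N(i)$ with $|S|\le|N(i)|$, take $A=N(i)\setminus S$, of size $a\ge1$. Then \eqref{local} gives $x^2\ge a\theta^2$. Since $|S\setminus N(i)|\le a$, at most $p^{2a}$ sets $S$ lead to a given $a$. By Lemma~\ref{cross}, $S_i=N(i)$ for all such nodes, except with probability $2p\sum_{a\ge1}p^{-8a}<0.01$.

If $|N(i)|>b$, then $S_i$ misses a neighbor and Lemma~\ref{witness} applies. Conditionally on Step 1, apply Lemma~\ref{cross} to the at most $p^2$ statistics of Step 2. With overall probability at least $0.98$, the set $H$ is exactly $\{i:|N(i)|>b\}$, and all pairs not contained in $H$ are decided correctly. We work on this event, which is independent of the batches of Step 3. Then $m=|H|\le2q/b$ and $\sum_{j\in H}|N_j|\le q$.

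Suppose that the batch size $n$ in Step 3 satisfies the conditions of Proposition~\ref{prop}. For a pair in $H$, let $x=\|\Omega_{ij}\|_F$ and
$$v=C\{1/n+K\min(|N_i|,|N_j|)/n^2\}.$$
The covariance operator of $\tilde\Omega_{ij}$ acts in dimension $K^2$ and has norm at most $v$. So the inner product in Step 3 has mean $x^2$ and variance at most $2x^2v+K^2v^2$. Since $x=0$ or $x\ge\theta$, Chebyshev's inequality bounds the probability of a wrong decision by
\begin{equation}\label{cheb}
8v/\theta^2+4K^2v^2/\theta^4 .
\end{equation}

(i) Here $d=q$. Use batches of size $n=\lceil C_2(\Psi_1+\Psi_2)\rceil$ with $C_2$ large, and take $b=\lfloor n/\{2C_1(K+L)\}\rfloor\ge1$. Put
$$\bar m=\frac{q(K+L)}n,\qquad\zeta=\frac{\bar mK}{n\theta^2}.$$
Then $m\le C\bar m$ and $qK/n\le\bar m$. We have $qK^2/\theta^2=\Psi_2^2$, while $q\le K/\theta^2$ gives $qKL/\theta^2\le\Psi_1^2$ and $\bar m/K\le\Psi_1/n\le1$. Hence $\zeta\le2/C_2^2$. In particular $mK/n\le C\zeta$ is small, so the conditions of Lemma~\ref{cross} and Proposition~\ref{prop} hold.

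Sum \eqref{cheb} over the pairs in $H$, using $\min(|N_i|,|N_j|)^2\le|N_i||N_j|$. The total is at most
$$C\Big(\frac{m^2}{n\theta^2}+\frac{mqK}{n^2\theta^2}+\frac{m^2K^2}{n^2\theta^4}+\frac{q^2K^4}{n^4\theta^4}\Big)\le C\Big(\frac{\zeta\bar m}{K}+\zeta^2\Big)\le C(\zeta+\zeta^2),$$
which is below $0.08$ for large $C_2$.

(ii) Take $b=\lceil\Lambda^2s\rceil$. Since $b(K+L)\le CL\Psi_3$, batches of size $\lceil C_2L\Psi\rceil$ suffice in Steps 1 and 2. If $s=d$, no degree exceeds $b$ and $H$ is empty. Otherwise $s=\sqrt q$ and $m\le2s$. Run Step 3 with batches of size $\lceil C_2\Psi\rceil$. Proposition~\ref{prop} applies, and $|N_j|\le\Lambda^2d$ gives $Kv/\theta^2\le C/C_2$. Thus \eqref{cheb} is at most $1/4$.

Repeat Step 3 independently $\lceil40L\rceil$ times and decide each pair by majority. By Hoeffding's inequality, each pair is decided wrongly with probability at most $p^{-5}$. A union bound completes the proof.
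\end{proof}

It remains to justify the variance bound used in Step 3.

\begin{proof}[Proof of Proposition~\ref{prop}]
We first show that each of $\check\Omega^H_{ij}$, $\hat F$ and $\hat V$ is unbiased and has a covariance operator of norm at most $C/n$.

The derivative of $\bm Y_U\mapsto\check\Omega^U$ has norm at most $2n\sigma_{\min}(\bm Y_U)^{-3}$ with respect to Frobenius norms. By (B2), whenever $n\ge\max(20,2K|U|)$,
\begin{equation}\label{grad}
\E\|\nabla\langle A,\check\Omega^U\rangle\|_F^2\le C\|A\|_F^2/n .
\end{equation}
The formula for the inverse Wishart mean and the Poincar\'e inequality now give the claim for $\check\Omega^H_{ij}$. Given $\bm Y_H$, the error $\hat F-F$ is centered Gaussian with covariance of norm at most $\Lambda\sigma_{\min}(\bm Y_H)^{-2}$. So (B2) gives the claim for $\hat F$.

For $\hat V$, fix $l\in N_j$ and condition on $\bm Y_{-l}$. Then $\bm Y_l$ follows a Gaussian linear model with design $\bm Y_{N(l)}$, coefficient $\beta=-\Omega_{N(l),l}\Omega_{ll}^{-1}$ and error covariance $\Omega_{ll}^{-1}$. The least squares estimator $\hat\beta$ is unbiased. It is independent of the residual cross-product matrix $R_l$, which is Wishart with $n-K|N(l)|$ degrees of freedom. By block inversion,
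$$\hat V_l=-(n-K|N(l)|-K-1)R_l^{-1}\hat\beta_j^T,$$
so $\E(\hat V_l\mid\bm Y_{-l})=\Omega_{lj}$. Apply Lemma~\ref{orth} and \eqref{grad} to $f_l=\langle A_l,\hat V_l-\Omega_{lj}\rangle$. This gives $\Var(\sum_lf_l)\le C\sum_l\|A_l\|_F^2/n$ for arbitrary matrices $A_l$, which is the claim for $\hat V$.

Independence of the batches and \eqref{identity} show that $\tilde\Omega_{ij}$ is unbiased. Write
$$\hat F\hat V-FV=F(\hat V-V)+(\hat F-F)\hat V,$$
and let $\|A\|_F=1$. Since $\|F\|\le\Lambda^2$, the inner product of $A$ with the first term has variance at most $C/n$. For the second term, conditioning on $\hat V$ gives the bound $(C/n)\,\E\|\hat VA^T\|_F^2$. Now $\|VA^T\|_F\le\Lambda$, and each of the $K|N_j|$ rows of $(\hat V-V)A^T$ has expected squared length at most $C/n$. The result follows.
\end{proof}

\appendix
\section*{Appendix A. Proof of the lemmas}

\begin{proof}[Proof of Lemma~\ref{cross}]
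Write $\bm Y_U=\bm Z\Sigma_{UU}^{1/2}$ with $\bm Z$ standard Gaussian. The function $\phi(y)=\{\min(2,\max(|y|,1/2))\}^{-2}$ is even and $16$-Lipschitz. The matrix $\Phi=\phi((\bm Z^T\bm Z/n)^{1/2})$ is a diagonal block of $\phi$ applied to $n^{-1/2}\left(\begin{smallmatrix}0&\bm Z\\\bm Z^T&0\end{smallmatrix}\right)$. By (B5), it is a $C/\sqrt n$-Lipschitz function of $\bm Z$. Orthogonal invariance gives $\E\Phi=\gamma I$ with $\gamma\in[1/4,4]$.

Let $t=13aL$. By (B2), the matrix $\Sigma_{UU}^{-1/2}\Phi\Sigma_{UU}^{-1/2}$ equals $\hat\Omega$ except with probability $2e^{-t}$. Write its $(i,A)$ block as $\gamma\Omega^U_{iA}+\Xi$, and define $\Xi'$ in the same way from the second batch. By (B1), every linear functional of $\Xi$ of norm one is sub-Gaussian with variance proxy $C/n$. Thus $\E\|\Xi\|_F^2\le CK^2a/n$, and $\|\Xi\|_F\le C(K\sqrt a+\sqrt t)/\sqrt n$ except with probability $e^{-t}$.

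Expand the inner product, and condition on $\Xi$ to bound $\langle\Xi,\Xi'\rangle$. Except with probability $11e^{-t}\le p^{-10a}$, we obtain
$$|T(i,A,S)-\gamma^2x^2|\le C\Big(x\sqrt{\frac tn}+\frac{K\sqrt{at}+t}{n}\Big)\le\frac{x\sqrt a\,\theta_1+a\theta_1^2}{100},$$
provided that $C_1$ is large. Both assertions follow, since $\gamma^2\ge1/16$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{witness}]
Let $A=N(i)\setminus S$, and let $\Gamma=(\Omega_{S^cS^c})^{-1}$ be the conditional covariance given $Y_S$. Its eigenvalues lie in $[1/\Lambda,\Lambda]$. The identity $\Omega_{ii}\Gamma_{iA}+\Omega_{iA}\Gamma_{AA}=0$ gives $\|\Gamma_{iA}\|_F\ge\Lambda^{-2}\theta\sqrt{|A|}$. Hence $\|\Gamma_{ij}\|_F\ge\Lambda^{-2}\theta$ for some $j\in A$.

For $U=\{i,j\}\cup S$, the restrictions of $\Omega^U$ and $\Gamma$ to $\{i,j\}$ are inverse to each other. Therefore $\Omega^U_{ij}=-\Omega^U_{ii}\Gamma_{ij}\Gamma_{jj}^{-1}$, which has Frobenius norm at least $\Lambda^{-4}\theta$.
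\end{proof}

\begin{proof}[Proof of Lemma~\ref{orth}]
The argument adapts the usual $L^2$ bound for the Gaussian divergence operator; see Nualart \cite{Nualart}. Let $g=\sum_lf_l$. Let $g_r$ and $f_{l,r}$ denote components in the $r$th Wiener chaos, and let $\|\cdot\|_2$ be the $L^2$ norm. Write $\E_l$ for conditional expectation given $\bm Y_{-l}$. By (B6), $\E_lf_{l,r}=0$, so
$$\|g_r\|_2^2=\sum_l\E\{f_{l,r}(g_r-\E_lg_r)\}\le\Big(\sum_l\|f_{l,r}\|_2^2\Big)^{1/2}\Big(\sum_l\|g_r-\E_lg_r\|_2^2\Big)^{1/2}.$$
The conditional covariance of $\bm Y_l$ given $\bm Y_{-l}$ has norm at most $\Lambda$. The conditional Poincar\'e inequality and (B6) give
$$\sum_l\|g_r-\E_lg_r\|_2^2\le\Lambda\,\E\|\nabla g_r\|_F^2\le\Lambda^2r\|g_r\|_2^2 .$$
Hence $\|g_r\|_2^2\le\Lambda^2r\sum_l\|f_{l,r}\|_2^2$. Now sum over $r$ and use $\sum_rr\|f_{l,r}\|_2^2\le\Lambda\,\E\|\nabla f_l\|_F^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{pad}]
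There is a symmetric matrix $A$ with entries $\pm1$ on the edges of $\mathcal G$, zeros elsewhere, and $\|A\|\le5\sqrt D$. In the bipartite case, take the adjacency matrix, whose norm is $\sqrt{2D}$. In the other case, take a principal submatrix of a symmetric Sylvester--Hadamard matrix of order less than $2(D+2)$, and set its diagonal and its $(1,2)$ and $(2,1)$ entries to zero. The norm is at most $\sqrt{2D+4}+2$.

The precision matrix $I+\theta\sqrt{2/K}\,A\otimes I_{K-k}$ is within $8\eta$ of $I$. Its nonzero off-diagonal blocks have Frobenius norm at least $\theta$.
\end{proof}

\section*{Appendix B. Auxiliary results}

\begin{itemize}
\item[(B1)] If $Z$ is standard Gaussian, then $\Var f(Z)\le\E\|\nabla f(Z)\|^2$. If $f$ is $\sigma$-Lipschitz, then $\mathrm P\{f(Z)-\E f(Z)>\sigma\sqrt{2t}\}\le e^{-t}$ \cite{BLM}.

\item[(B2)] Let $Z$ be a standard Gaussian $m\times k$ matrix with $m\ge k$. All its singular values are within $\sqrt k+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ \cite{DS}. If $m\ge\max(20,2k)$, then $\E\sigma_{\min}(Z)^{-6}\le Cm^{-3}$. This follows by integrating the bound $\mathrm P\{\sigma_{\min}(Z)^{-1}\ge et\sqrt m/(m-k+1)\}\le t^{-(m-k+1)}$ for $t\ge1$ \cite[Proposition 10.4]{HMT}.

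\item[(B3)] Decreasing the covariance of a centered Gaussian vector in the positive semidefinite order cannot decrease the probability of a symmetric convex set \cite{Anderson}.

\item[(B4)] Let $O$ be a Haar orthogonal $k\times k$ matrix. For $k\ge3$, we have $\E\exp\{\tr(AO)\}\le\exp(C\|A\|_F^2/k)$ \cite[Chapter 5]{Meckes}. For all $k$ and $0\le x<1$,
$$\E\det(I-xO)^{-n}\le(1-x^2)^{-n(n+1)/2}.$$
Indeed, by Molien's formula the left side is the generating function, by degree, for the dimensions of the orthogonally invariant polynomials in $n$ vectors. These polynomials are generated by the $n(n+1)/2$ inner products \cite{Weyl}.

\item[(B5)] If $\phi$ is $\sigma$-Lipschitz on $\mathbb R$, then $\|\phi(A)-\phi(B)\|_F\le\sigma\|A-B\|_F$ for symmetric $A$ and $B$ \cite{Bhatia}.

\item[(B6)] Let $X\sim\mathrm N(0,\Gamma)$, and let $f=\sum_rf_r$ be the Wiener chaos expansion of a function of $X$. Then $\sum_rr\,\E f_r^2=\E\|\Gamma^{1/2}\nabla f\|^2$. Conditional expectation given any set of coordinates of $X$ commutes with each projection $f\mapsto f_r$ \cite{Janson}.
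\end{itemize}

\end{document}
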